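\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\begin{document}
\title{Short Proofs for Stable Seating with Few Classes of Guests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Stable Seating}
\institute{}
\maketitle

\begin{abstract}
Agents sit along a path or around a cycle, and each adds up the values they assign to their neighbors. An arrangement is stable if no two agents both gain by trading seats. Berriaud, Constantinescu and Wattenhofer determined which numbers of agent classes and of preference values guarantee a stable arrangement. With at least two values allowed, negative ones included, the answer is at most two classes on either table, or three classes and two values on a cycle. We give a shorter, self-contained proof of this characterization. A single potential shows that, on every seating graph, a profile with at most three classes has a stable arrangement unless the classes rank one another cyclically, as in rock-paper-scissors. For the cyclic two-valued profiles on a cycle, six explicit arrangements suffice. We also give a one-automaton proof of the same authors' theorem that, for a fixed number of classes, stable and envy-free arrangements on paths and cycles can be found in polynomial time whenever they exist.
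\end{abstract}

\section{Introduction}
You are writing the place cards for tonight's dinner, and everyone on your list is either a relative or a colleague. Can you seat them so that no two will want to trade places? You can, however they feel about each other. Invite a third kind of guest, though, and every seating plan may fail. What makes three so different from two?

Berriaud, Constantinescu and Wattenhofer~\cite{bcw} studied this question for round tables (cycles) and panels (paths), in terms of the number of \emph{classes} of interchangeable guests and the number of distinct \emph{values} in their preferences. A profile of preferences is called \emph{stable} if it admits a stable arrangement. Their main structural result is the following characterization.

\begin{theorem}[\cite{bcw}, Table 2 and Theorems 6--12]\label{thm:main}
Let $k\ge1$ and $v\ge2$. All profiles with at most $k$ classes and at most $v$ real values are stable
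\begin{enumerate}
\item[(a)] on cycles if and only if $k\le2$ or $(k,v)=(3,2)$;
\item[(b)] on paths if and only if $k\le2$.
\end{enumerate}
Moreover, unstable profiles exist with the values, and for all the numbers $n$ of guests, listed in Table~\ref{tab:summary}.
\end{theorem}

\begin{table}[t]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lcccll}
\toprule
Table & Classes & Values & Guests & Result & Proved in\\
\midrule
any graph & $\le2$ & any & any & always stable & Theorem~\ref{thm:cyclic}\\
cycle & $3$ & any two & any & always stable & Theorem~\ref{thm:three}\\
\midrule
cycle & $3$ & $0,1,3$ & $n\ge4$ & unstable example & Theorem~\ref{thm:ternary}\\
path & $3$ & $0,1,3$ & $n\ge12$ & unstable example & Theorem~\ref{thm:ternary}\\
cycle & $4$ & $0,1$ & $n\ge7$ & unstable example & Theorem~\ref{thm:four}\\
path & $3$ & $-1,1$ & $n\ge3$ & unstable example & Theorem~\ref{thm:path}\\
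\bottomrule
\end{tabular}
\medskip
\caption{The six statements that together make up Theorem~\ref{thm:main}. In~\cite{bcw}, the first is proved for paths and cycles.}
\label{tab:summary}
\end{table}

\noindent\textbf{Our Contribution.}
We give a simpler proof of all of Theorem~\ref{thm:main}. Most of the work in~\cite{bcw} goes into the existence statements: one argument for two classes on a cycle, an eight-case analysis for two classes on a path, and six further lemmas for three classes and two values on a cycle.

Our starting point is that agents of the same class never want to trade, so the wishes of one class can be ignored. We treat its members as empty chairs and rescale the remaining preferences to make them symmetric. This works unless there are three classes that rank one another cyclically, and it uses neither the shape of the table nor the number of values. One short lemma thus gives both two-class theorems, extends them to all graphs, and settles every non-cyclic three-class profile. Up to renaming, only four binary preference matrices are left. For these we write down six arrangements and check them against one local test.

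The unstable profiles are those of~\cite{bcw}. We verify them in full, following the same run-and-chase idea with some cases merged.

The algorithmic theorem of~\cite{bcw} also has a shorter proof, which we include. For a fixed number of classes, the stable arrangements form a regular language, as do the envy-free ones. This handles paths and cycles together. We do not revisit the results of~\cite{bcw} on NP-hardness or swap dynamics.

\section{Related Work}
The seating model is due to Bodlaender et al.~\cite{bodlaender}. Ceylan, Chen and Roy~\cite{ceylan} show that, with an unbounded number of classes, deciding whether stable or envy-free arrangements exist is NP-hard on paths and cycles. The work closest to ours is~\cite{bcw}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know of. Other papers vary the model, considering ordinal preferences~\cite{wilczynski}, swaps between neighbors only~\cite{aziz}, or a table designed by the host~\cite{glitzner}.

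Our tools have a history of their own. It is well known that symmetric preferences admit a potential~\cite{bodlaender,massand}. The one we use, which includes a private value for each seat, is of the kind used by Massand and Simon~\cite{massand}, and Bullinger and Suksompong~\cite{bullinger} treat symmetric preferences with moves to empty seats. Rescaling utilities is the idea behind the weighted potentials of Monderer and Shapley~\cite{monderer}. What we add is the reduction of asymmetric class preferences to this setting. The facts that blocking pairs involve two different classes, and that two values can be normalized to $0$ and $1$ on a cycle, are already used in~\cite{bcw}. So are arrangements built from blocks and alternations, of which several of ours are variants.

On the algorithmic side, \cite{bcw} also scans an arrangement from left to right and ends with a graph search, but maintains a counter for each triple of classes. Regular languages with prescribed letter counts were applied to a coloring problem on paths by Das, Opler and Valla~\cite{das}.

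\section{Preliminaries}
There are $n$ agents and a simple undirected graph $G$ whose $n$ vertices are the seats; cycles have $n\ge3$. A \emph{profile} gives a real value $p_i(j)$ for each ordered pair of distinct agents. An \emph{arrangement} is a bijection $\pi$ from agents to seats, and the \emph{utility} $U_i(\pi)$ is the sum of $p_i(j)$ over the neighbors $j$ of $i$. Agent $i$ \emph{envies} $j$ if swapping their seats strictly increases $U_i$. Two agents who envy each other \emph{block}. An arrangement is \emph{stable} if no pair blocks, and \emph{envy-free} if nobody envies anybody.

A profile has \emph{at most $k$ classes} if the agents can be split into $k$ possibly empty sets so that $p_i(j)$ depends only on the sets $C\ni i$ and $D\ni j$. We then write this value as $p_C(D)$ or $p_i(D)$. Entries that involve an empty class, and the entry $p_C(C)$ of a one-agent class, affect no utility. We call them \emph{free} and choose them as convenient. On paths and cycles, we write an arrangement as the word of its classes. A \emph{pattern} such as $XXZ$ occurs if it appears in consecutive seats, read in either direction.

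Consider a swap of agents $i$ and $j$. For each class $C$, let $d_C$ be the number of neighbors of $j$ in $C\setminus\{i\}$ minus the number of neighbors of $i$ in $C\setminus\{j\}$. The swap does not change whether $i$ and $j$ are adjacent, so
\begin{equation}\label{eq:gain}
i\text{ gains }\sum_C p_i(C)\,d_C,
\qquad
j\text{ gains }-\sum_C p_j(C)\,d_C .
\end{equation}
In particular, \emph{two agents of the same class never block}, as their gains sum to zero. Multiplying an agent's values by a positive constant does not change whom they envy. On a cycle we have $\sum_C d_C=0$, so adding a constant does not either, and two-valued profiles can be assumed to have values $0$ and $1$.

\section{Polynomial Solvability for a Fixed Number of Classes}
We begin with the algorithmic result, which is independent of the rest of the paper. We use the subset construction~\cite{rabin}: from a nondeterministic finite automaton with $q$ states, one can construct a deterministic one with at most $2^q$ states that accepts exactly the words the first one rejects.

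\begin{theorem}[\cite{bcw}, Theorems 4 and 5]\label{thm:algo}
Fix $k\ge1$. Given a rational-valued profile with at most $k$ classes, one can find a stable (respectively, envy-free) arrangement on a path or on a cycle, or report that none exists, in polynomial time.
\end{theorem}
\begin{proof}
Assume $n\ge3$. If the classes are not given, group two agents together whenever exchanging their names leaves the profile unchanged. Let $n_1,\dots,n_k$ be the class sizes.

A nondeterministic automaton reads a word of classes and guesses two positions $i<j$. It remembers the first letter, the latest letter, the letters at positions $i-1,i,i+1,j-1,j,j+1$ (a blank for each one not present), and whether $j=i+1$. The number of states depends only on $k$. On either table, the final state determines both gains in~\eqref{eq:gain}. Let the automaton accept if both are positive (for envy-freeness, if at least one is). The subset construction yields a deterministic automaton of constant size that accepts exactly the arrangements we want.

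It remains to find an accepted word with letter counts $n_1,\dots,n_k$. Form a directed graph on the $O(n^k)$ tuples $(r,m_1,\dots,m_k)$, where $r$ is a state and $0\le m_t\le n_t$. The arc for letter $t$ updates $r$ and increments $m_t$. Search for a path from the initial state with zero counts to an accepting state with counts $n_1,\dots,n_k$. Such paths spell exactly the required words. \qed
\end{proof}

\section{A Short Analysis of Stability}
We now prove the six statements of Table~\ref{tab:summary}, and hence Theorem~\ref{thm:main}.

\subsection{Two-Class and Non-Cyclic Three-Class Preferences}
The key lemma says that two classes who like each other at least as much as they like the third can be seated as if the third were absent.

\begin{lemma}\label{lem:potential}
A profile with possibly empty classes $X,Y,Z$ such that $p_X(Y)\ge p_X(Z)$ and $p_Y(X)\ge p_Y(Z)$ is stable on every graph.
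\end{lemma}
\begin{proof}
Instability is witnessed by finitely many strict inequalities, so it would survive a small increase of $p_X(Y)$ and $p_Y(X)$. We may therefore assume that both hypotheses are strict and, after rescaling the values of $X$ and of $Y$, that
\[
p_X(Y)-p_X(Z)=p_Y(X)-p_Y(Z)=1 .
\]
Call the agents of $X\cup Y$ \emph{active}, and for active $i$ put $w_{ij}=p_i(j)-p_i(Z)$. Then $w_{ij}=w_{ji}$ if $j$ is active, and $w_{ij}=0$ otherwise. Define
\[
\Phi(\pi)=\sum_{i\text{ active}}p_i(Z)\deg_G(\pi(i))
\;+\sum_{\substack{\{i,j\}\text{ adjacent,}\\ \text{both active}}}w_{ij}.
\]
The terms involving an active agent $i$ add up to $U_i(\pi)$. A swap changes only terms that involve exactly one of the two swapping agents. Hence it changes $\Phi$ by the total gain of the active agents taking part. A blocking pair cannot lie inside $Z$, so it contains an active agent, and swapping it increases $\Phi$. Any arrangement maximizing $\Phi$ is therefore stable. \qed
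\end{proof}

\begin{theorem}\label{thm:cyclic}
If a profile with at most three classes is unstable on some graph, then it has three non-empty classes, which can be named so that
\begin{equation}\label{eq:cyclic}
p_X(Y)>p_X(Z),\qquad p_Y(Z)>p_Y(X),\qquad p_Z(X)>p_Z(Y).
\end{equation}
In particular, profiles with at most two classes are stable on every graph.
\end{theorem}
\begin{proof}
If a class is empty, call it $Y$ and choose the free entries so that Lemma~\ref{lem:potential} applies. Otherwise, name the classes so that $p_X(Y)\ge p_X(Z)$. Since the profile is unstable, the lemma for the pair $X,Y$ forces $p_Y(Z)>p_Y(X)$. For the pair $Y,Z$ it then forces $p_Z(X)>p_Z(Y)$, and for $Z,X$ it forces $p_X(Y)>p_X(Z)$. \qed
\end{proof}

\subsection{Three-Class Three-Valued Preferences}
Cyclic preferences can indeed be unstable. We keep the cast of~\cite{bcw}: Alice ($A$) avoids Bob ($B$), who pursues her, while Bob's friends ($F$) take his side.

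\begin{theorem}\label{thm:ternary}
There are three-class profiles with values $0,1,3$ that are unstable on a cycle for every $n\ge4$, and on a path for every $n\ge12$.
\end{theorem}
\begin{proof}
Take one Alice, one Bob for the cycle or three Bobs for the path, and let all other agents be friends. Set $p_A(F)=p_B(A)=p_F(F)=1$ and $p_F(B)=3$, and let all other values be $0$.

Suppose no Bob is next to Alice. Among the Bobs with two neighbors, take one closest to her, and let $f$ be the friend next to her on a shortest route to him. This Bob gains by swapping with $f$. By our choice, the second neighbor of $f$ is either this Bob or a friend. Accordingly, $f$ improves from $3$ to at least $4$, or from $1$ to at least $2$.

Suppose a Bob is next to Alice, so that her utility is at most $1$. If $BAFF$ occurs, as it must on the cycle, then turning it into $BFAF$ gives Alice $2$ and raises the friend from $1$ to $3$. Otherwise we are on the path, where Alice and the Bobs split at least eight friends into five possibly empty runs. The two runs beside Alice hold at most one friend in total, so one of the other three contains $FFF$. Swapping Alice with the middle friend gives her $2$ and raises him from $2$ to at least $3$. \qed
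\end{proof}

\subsection{Two-Valued Preferences}

\subsubsection{Cycles.}
With two values, instability on a cycle takes four classes. We first show that four are enough.

\begin{theorem}\label{thm:four}
For every $n\ge7$, some four-class profile with values $0,1$ is unstable on a cycle.
\end{theorem}
\begin{proof}
Take Alice, Bob, two reporters ($R$) and $n-4\ge3$ friends. Alice likes the friends, Bob likes Alice, the reporters like Alice and Bob, and the friends like everyone except Alice and Bob. Liking has value $1$, and all other values are $0$.

Suppose Alice and Bob are adjacent. If both seats flanking the couple hold reporters, then $FRAB$ occurs, and turning it into $FARB$ benefits Alice and the reporter. Otherwise, some friend flanks the couple and some reporter does not, and these two block.

Suppose Alice and Bob are apart. If a friend sits next to Alice, he blocks with Bob: Bob reaches Alice, and the friend improves from $0$ to $1$ if he is adjacent to Bob, and from $1$ to $2$ if not. Otherwise $RAR$ occurs. The remaining seats hold Bob and at least three friends, so they contain $BFF$. Swapping Alice with the middle agent raises her from $0$ to $1$ and him from $1$ to $2$. \qed
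\end{proof}

\begin{theorem}\label{thm:three}
Every profile with at most three classes and at most two values is stable on a cycle.
\end{theorem}
\begin{proof}
Normalize the values to $0$ and $1$. By Theorem~\ref{thm:cyclic}, we may assume that the classes $X,Y,Z$ have sizes $a,b,c\ge1$ and satisfy~\eqref{eq:cyclic}. So, in the cyclic order $X,Y,Z$, each class values the next at $1$ and the previous at $0$. Only the bits $s_C=p_C(C)$ are undetermined. For a one-agent class this bit is free, and we set it to $0$. Thus $s_C=1$ implies $|C|\ge2$.

\smallskip\noindent\emph{The test.}
Any blocking pair can be written as $i\in C$, $j\in D$, where $(C,D,E)$ is a rotation of $(X,Y,Z)$. Call $s_Cs_D$ its \emph{type}. By~\eqref{eq:gain}, the two gains are $s_Cd_C+d_D$ and $-s_Dd_D-d_E$. Using $d_C+d_D+d_E=0$, we obtain the following necessary conditions.
\begin{center}
\setlength{\tabcolsep}{6pt}
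\begin{tabular}{cccl}
\toprule
Type & Gain of $i$ & Gain of $j$ & Blocking requires that\\
\midrule
$11$ & $-d_E$ & $d_C$ & $j$ has more neighbors in $C$ than $i$ has\\
$10$ & $-d_E$ & $-d_E$ & $i$ has more neighbors in $E$ than $j$ has\\
$01$ & $d_D$ & $d_C$ & $CDD$ and (as $d_E\le-2$) $ECE$ occur\\
$00$ & $d_D$ & $-d_E$ & $DD$ and $CE$ occur\\
\bottomrule
\end{tabular}
\end{center}

\noindent\emph{The arrangements.}
Rotate the names so that $s_Xs_Ys_Z$ is $111$, $101$, $100$ or $000$, with $Y$ a largest class in the last case. Seat the agents as follows, where powers and products denote concatenation.
\begin{center}
\setlength{\tabcolsep}{6pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccll}
\toprule
Word & $s_Xs_Ys_Z$ & Sizes & Arrangement around the cycle\\
\midrule
1 & $111$ & any & $X^aY^bZ^c$\\
2 & $101$ & any & $X^aYZ^cY^{b-1}$\\
3 & $100$ & $b>c$ & $X^a(YZ)^cY^{b-c}$\\
4 & $100$ & $b=c$ & $\prod_{t=1}^{c}(X^{a_t}YZ)$\\
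5 & $100$ & $b<c$ & $X^aZ^{c-2m}\prod_{t=1}^{m}(ZY^{b_t}Z)$\\
6 & $000$ & $b\ge a,c$ & $\prod_{t=1}^{b}(YX^{[t\le a]}Z^{[t>b-c]})$\\
\bottomrule
\end{tabular}
\end{center}
In word 4, the $a_t\in\{\lfloor a/c\rfloor,\lceil a/c\rceil\}$ sum to $a$. In word 5, $m=\lceil b/2\rceil$ and the $b_t\in\{1,2\}$ sum to $b$; note that $2m\le b+1\le c$. In word 6, a bracket is $1$ if its condition holds and $0$ otherwise. We rule out the four types in turn.

\smallskip\noindent\emph{Type $11$} arises in word 1, and in word 2 with $C=Z$. Here $C$ occupies a single block of at least two seats, with at least two seats outside it. So $i$ has at least one neighbor in $C$, and $j$ has at most one.

\smallskip\noindent\emph{Type $10$} arises in words 2--5, and requires an $X$ with more $Z$-neighbors than some $Y$. In word 3, and in word 2 with $b\ge2$, no $X$ has a $Z$-neighbor. In the other cases, every $X$ has at most one and every $Y$ has at least one.

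\smallskip\noindent\emph{Type $01$} arises in words 2--5. In word 2 it requires $XYX$, which is absent. In words 3--5 it requires both $ZXX$ and $YZY$. Word 3 has no $ZX$, and word 5 has no $YZY$. Word 4 has no $XX$ if $a\le c$, and no $YZY$ if $a>c$.

\smallskip\noindent\emph{Type $00$} arises in words 3--6. In words 3--5 it requires both $ZZ$ and $YX$, but words 3 and 4 have no $ZZ$, and word 5 has no $YX$. Word 6 has neither $XX$ nor $ZZ$, so $D=Y$, and both $YY$ and $XZ$ are required. The former occurs only if $a+c<b$, and the latter only if $a+c>b$. \qed
\end{proof}

\begin{remark}
For the preferences of words 4 and 5, Appendix A.5 of~\cite{bcw} prescribes a single rule: the block of $X$'s, one $Z$, and then alternating pairs of $Y$'s and $Z$'s. For $(a,b,c)=(2,3,3)$, a literal reading gives $XXZYYZZY$, whose last two agents block. This is why we treat $b=c$ separately.
\end{remark}

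\subsubsection{Paths.}
On a path, three classes are enough for instability once one of the two values may be negative.

\begin{theorem}\label{thm:path}
For every $n\ge3$, some three-class profile with values $-1,1$ is unstable on a path.
\end{theorem}
\begin{proof}
Take Alice, Bob and $n-2$ friends. Set $p_A(F)=p_B(A)=p_F(B)=p_F(F)=1$, and let all other values be $-1$.

If Alice and Bob are apart, swap Bob with the neighbor of Alice who sits between them. Bob improves from at most $-1$ to $0$, and the friend from $0$ to at least $1$.

Suppose they are adjacent. If Alice is at an end, swapping her with Bob raises both utilities by $1$. Otherwise, swap her with the friend at the end of the path on her side of Bob. She improves from $0$ to $1$. The friend keeps a neighbor of the same class as before, and gains Bob as a second one. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

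\section{Conclusions and Future Work}
With at most three classes, cyclic preferences are the only possible source of instability, whatever the table. Isolating this fact removes most of the case analysis from the characterization of~\cite{bcw}: in the existence proofs, the shape of the table matters only in Theorem~\ref{thm:three}. It is natural to ask on which other graphs that theorem holds, and by Theorem~\ref{thm:cyclic} only cyclic profiles need to be examined. The conjecture of~\cite{bcw} that all non-negative two-valued profiles are stable on a path is not part of Theorem~\ref{thm:main}, and we do not settle it.

\end{document}
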